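\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\usepackage[round]{natbib}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\algrenewcommand\algorithmicrequire{\textbf{Precondition:}}
\algrenewcommand\algorithmicensure{\textbf{Postcondition:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\poly}{\operatorname{poly}}

\title{Border CPD search in time polynomial in the exponent threshold,\\ for fixed rank, order and finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that decides whether an order-$D$ tensor over $\F[x]/(x^H)$, with $\F$ a finite field, has rank $\le R$, in time $O^*\left(|\F|^{\poly(D,R)\log(2H)}\right)$. For fixed $\F$, $D$ and $R$ this is polynomial in $H$, whereas the known bound for depth-first search is exponential in $H$. More generally, for fixed $\F$ we solve any system of polynomial equations in a fixed number of unknowns over this ring in time polynomial in $H$, the degree and the number of equations. A second algorithm counts the solutions exactly in quasi-polynomial time. Both algorithms work in every characteristic and on arbitrarily singular systems.
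\end{abstract}

\section{Introduction}
A \textit{rank-$R$ canonical polyadic decomposition (CPD)} of a tensor $T\in\mathcal R^{n_0\times\dots\times n_{D-1}}$ over a commutative ring $\mathcal R$ is an expression
\[T=\sum_{0\le r<R}\ \bigotimes_{0\le d<D}(A_d)_{:,r},\qquad A_d\in\mathcal R^{n_d\times R}.\]
We work over the \textit{border ring} $\mathcal R=\F[x]/(x^H)$, where $\F$ is a field with $q$ elements and characteristic $p$, and $H\ge1$ is the \textit{exponent threshold}. These rings come from fast matrix multiplication: a tensor $T$ over $\F$ has border rank $\le R$ when $x^{H-1}T$ has a rank-$R$ CPD over one of them \citep{blaser}.

\citet{yang} posed the CPD problem for arbitrary tensors over $\mathcal R$ and solved it by depth-first search in time $O^*\left(q^{H\sum_{1\le r\le R}\sum_d\min(r,n_d)}\right)$, where $O^*$ hides polynomial factors. The later account \citep{thesis} improves the search over fields but retains this bound over $\mathcal R$. Superpolynomial dependence on $R$ is expected, since the case $H=1$ is NP-hard \citep{hastad}. That hardness result says nothing about the dependence on $H$.

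We therefore ask: if $\F$, $D$ and $R$ are fixed, must the search take time exponential in $H$? Determining one power of $x$ at a time does not settle this, because there can be exponentially many CPDs modulo $x^{\lfloor H/2\rfloor}$ that fail to extend.

The answer is no, and the reason applies to all polynomial equations. A \textit{system} will consist of $M$ polynomials $f_i$ over $\F[x]/(x^H)$ in $N$ unknowns, each of total degree $\le\delta$, where $M,N,\delta\ge1$.

\begin{theorem}\label{search}
A deterministic algorithm finds a common zero of a system, or reports that there is none, in time
\[M\cdot q^{O(N)}\,\delta^{O(N^2)}\,(2H)^{O(N^4\log(Np))}.\]
\end{theorem}

\begin{theorem}\label{count}
A deterministic algorithm counts the common zeros of a system exactly, in time
\[M\cdot(q\delta H)^{\poly(N)\cdot\log p\cdot\log(2H)}.\]
\end{theorem}

In polynomial time, the border axis-reduction of \citet{yang} either rules out rank $\le R$ or gives an equivalent instance with $n_d\le R$ for all $d$. A CPD is then a zero of a system with $N\le DR^2$ and $\delta=D$. Thus Theorem \ref{search} gives running time $O^*\left(q^{\poly(D,R)\log(2H)}\right)$. In particular, if $\F$ is fixed, $T$ has entries in $\F$ and $H$ is written in binary, the time to find the rank of $x^{H-1}T$ drops from doubly to singly exponential. Theorem \ref{count} counts the rank-$R$ CPDs of a tensor in time $(2H)^{O(\log(2H))}$ when the field, shape and $R$ are fixed. Our bounds improve on depth-first search only when $H$ exceeds a polynomial in $N$, and unlike that search, our algorithms do not use space polynomial in $N$.

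For one unknown, polynomial-time algorithms are well known \citep{roth,blq}. Over the analogous ring $\Z/p^H$, \citet{cds} solve systems in randomized polynomial time when $N+H$ is fixed, and \citet{cs} describe the zeros of a bivariate polynomial of fixed degree in time polynomial in $p+H$. When $N$, $M$ and $\delta$ are all fixed, solvability modulo $p^H$ is decidable in polynomial time by $p$-adic quantifier elimination \citep{macintyre,pas}; see \citet[Lemma 8.1]{huff}.

The last argument transfers to $\F[[x]]$ when $p$ is large in terms of the format of the system. We know of no substitute in small characteristic, which includes $\F_2$, the usual field for CPD searches. To our knowledge, the existential theory of $\F((x))$ with the parameter $x$ has been decided only under hypotheses related to resolution of singularities \citep{ds,adf}, or in fragments such as that with three quantifiers \citep{af}. We use no such hypothesis, and we do not decide that theory.

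Our approach is to change coordinates until few digits of each coordinate have to be guessed. Several ingredients are classical. Changing coordinates until lifting succeeds is the idea of N\'eron smoothening \citep[Chapter 3]{blr}. The space stable under $p$-th roots in Lemma \ref{stable} comes from proofs of the theorem of \citet{christol}. Enlarging a module of integral elements, as in Section \ref{sec-search}, follows Zassenhaus's Round 2 algorithm \citep[Section 6.1]{cohen}. The new step is that the number of relevant digits can be \textit{halved} while degrees grow by a factor depending only on $N$ and $p$. After about $\log H$ halvings, the degrees are still polynomial in $H$.

\subsection{Notation}
\begin{itemize}
\item $\OO:=\F[[x]]$ and $K:=\F((x))$. The valuation $v(c)$ is the least exponent of $x$ in $c\in K$, with $v(0)=\infty$. Elements of $\OO$ are called \textit{integral}.
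\item $P:=K[y]$, where $y=(y_0,\dots,y_{N-1})$. Degree means total degree in $y$. Every polynomial stored by our algorithms lies in $\F[x,x^{-1},y]$.
\item We represent each $f_i$ with powers of $x$ below $H$, and set
\[S:=\{a\in\OO^N:\ x^{-H}f_i(a)\in\OO\text{ for all }i\}.\]
The zeros of the system are the residues of $S$ modulo $x^H$.
\item For $t\in P^N$, the Jacobian is $J(t):=\det(\partial t_i/\partial y_j)_{i,j}$.
\item $\II:=\{0,\dots,p-1\}^N$. We use the multi-index notation $t^\alpha$, $\alpha!$ and $|\alpha|=\sum_i\alpha_i$.
\item Logarithms have base 2 unless marked otherwise.
\end{itemize}

\section{Coordinate changes}
Throughout this section, fix an integer $m\ge0$, a tuple $t\in P^N$, and a nonzero polynomial $u\in P$ divisible by $J(t)$. We regard $t$ as a new system of coordinates. Its partial derivatives are
\[\partial_i g:=J(t_0,\dots,t_{i-1},g,t_{i+1},\dots,t_{N-1})/J(t).\]
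These are $K$-derivations of $P[1/u]$, with $\partial_it_i=1$ and $\partial_it_j=0$ for $j\ne i$. Since $J(t)\ne0$, a $K$-derivation that kills every $t_j$ is zero. It follows that the $\partial_i$ commute, that $\partial_i^p=0$, and that $\partial/\partial y_j=\sum_i(\partial t_i/\partial y_j)\partial_i$. In particular, $J(g)=J(t)\det(\partial_ig_j)_{i,j}$ for $g\in P^N$.

For $g\in P[1/u]$ and $I\in\II$, put
\begin{equation}\label{gI}
g_I:=\sum_{\beta\ge0:\ I+\beta\in\II}\frac{(-t)^\beta}{I!\,\beta!}\,\partial^{I+\beta}g.
\end{equation}
The binomial theorem gives $g=\sum_It^Ig_I$, and the sum for $\partial_ig_I$ telescopes to zero. So after clearing its denominator with a power of $u^p$, each $g_I$ lies in $K[y_0^p,\dots,y_{N-1}^p]$. As $K=\bigoplus_{0\le e<p}x^eK^p$, there are unique $\lambda_{I,e}(g)\in P[1/u]$ with
\begin{equation}\label{cartier}
x^{N(p-1)m}g_I=\sum_{0\le e<p}x^e\lambda_{I,e}(g)^p,
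\qquad\text{and hence}\qquad
x^{N(p-1)m}g=\sum_{I,e}x^et^I\lambda_{I,e}(g)^p.
\end{equation}
The $\lambda_{I,e}$ are scaled \textit{Cartier operators}. We will also use that, for $c_e\in K$,
\begin{equation}\label{roots}
\sum_{0\le e<p}x^ec_e^p\in\OO\quad\Longrightarrow\quad c_0,\dots,c_{p-1}\in\OO,
\end{equation}
which holds because the nonzero summands have distinct valuations modulo $p$.

Differentiation raises degrees, but taking a $p$-th root lowers them again:

\begin{lemma}\label{stable}
Let $F_0\subseteq\dots\subseteq F_{6Np}$ be $\F$-subspaces of $P$ such that, whenever the indices are in range:
\begin{enumerate}[(a)]
\item $1\in F_0$, the elements $x^m,u,t_i$ lie in $F_1$, and $F_sF_{s'}\subseteq F_{s+s'}$;
\item $x^mu\,\partial_iF_s\subseteq F_{s+1}$;
\item if $h_e\in P$ and $\sum_{0\le e<p}x^eh_e^p\in F_{6Np}$, then every $h_e\in F_{6N}$.
\end{enumerate}
Put $L_s:=u^{-s}F_{2s}$. Then $F_1\subseteq L_1\subseteq\dots\subseteq L_{3Np}$, and for $I\in\II$ and $0\le e<p$,
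\[(x^m\partial)^IL_{3N}\subseteq L_{3N+2|I|},\qquad \lambda_{I,e}(L_{3N})\subseteq L_{3N}.\]
\end{lemma}
\begin{proof}
Multiplying numerator and denominator by $u$ shows that $F_1L_s\subseteq L_{s+1}$, which gives the first chain. The identity
\[x^m\partial_i(h/u^s)=u^{-s-2}\left(u\cdot x^mu\,\partial_ih-sh\cdot x^mu\,\partial_iu\right)\]
gives $x^m\partial_iL_s\subseteq L_{s+2}$. Now let $g\in L_{3N}$. By \eqref{gI}, $x^{N(p-1)m}g_I$ is an $\F$-linear combination of terms
\[(x^m)^{N(p-1)-|I+\beta|}\ t^\beta\ (x^m\partial)^{I+\beta}g.\]
Each term raises the index by at most $N(p-1)+|\beta|+|I+\beta|\le3N(p-1)$, so it lies in $L_{3Np}$. Therefore $\sum_ex^e(u^{3N}\lambda_{I,e}(g))^p\in F_{6Np}$, and (c) finishes the proof.
\end{proof}

In characteristic $p$, ordinary derivatives do not detect the coefficient of $z^p$ in a power series. Stability under the Cartier operators lets us bound all Taylor coefficients nonetheless.

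\begin{lemma}\label{patch}
Let $a\in\OO^N$ satisfy $u(a)\ne0$ and $t(a)\in\OO^N$, and let $\eta\ge0$ be an integer. Let $L\subseteq P[1/u]$ be a set whose $\OO$-span contains every $y_i$. Suppose that for each $g\in L$:
\begin{enumerate}[(i)]
\item $x^{N(p-1)m}g$ lies in the $\OO$-span of $\{t^Ih^p:I\in\II,\ h\in L\}$;
\item $v(\partial^Ig(a))\ge-(m+\eta)|I|$ for all nonzero $I\in\II$.
\end{enumerate}
Put $r:=2Nm+\eta+1$. Let $Y_a\in K[[z_0,\dots,z_{N-1}]]^N$ be the unique series with
\[Y_a(0)=a,\qquad t(Y_a(z))=t(a)+x^rz.\]
Then for $g$ in the $\OO$-span of $L$ and $\alpha\ne0$, the coefficient of $z^\alpha$ in $g(Y_a(z))$ lies in $x^{|\alpha|}\OO$. In particular $Y_a$ converges on $\OO^N$ and takes values in $\OO^N$, and $J(t)$ is nonzero at each of these values.
\end{lemma}
\begin{proof}
As $J(t)(a)\ne0$, the formal inverse function theorem gives a unique series $Y$ with $Y(0)=a$ and $t(Y(z))=t(a)+z$, and then $Y_a(z)=Y(x^rz)$. Write $g(Y(z))=\sum_\alpha c_\alpha(g)z^\alpha$. Under this substitution $\partial_i$ becomes $\partial/\partial z_i$. With $\rho:=r-1$, we prove by induction on $|\alpha|$ that
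\[v(c_\alpha(g))\ge Nm-\rho|\alpha|\qquad(g\in L,\ \alpha\ne0).\]
If $\alpha\in\II$, then $c_\alpha(g)=\partial^\alpha g(a)/\alpha!$ and (ii) suffices. Otherwise write $\alpha=I'+p\beta$ with $I'\in\II$ and $\beta\ne0$. Each $(t(a)+z)^I$ has integral coefficients and exponents in $\II$, and $h(Y(z))^p=\sum_\gamma c_\gamma(h)^pz^{p\gamma}$. So by (i), $x^{N(p-1)m}c_\alpha(g)$ is an $\OO$-linear combination of the $c_\beta(h)^p$ with $h\in L$. Hence
\[v(c_\alpha(g))\ge-N(p-1)m+p(Nm-\rho|\beta|)\ge Nm-\rho|\alpha|.\]
Replacing $z$ by $x^rz$ gives the coefficient bound, and taking $g=y_i$ gives convergence. Finally, the chain rule gives $J(t)(Y_a(z))\det(\partial Y_a/\partial z)=x^{Nr}\ne0$.
\end{proof}

We call $Y_a$ the \textit{patch} at $a$. Moving along it changes the digits of $t(a)$ from position $r$ onward arbitrarily. It remains to recover a point from its new coordinates, which is a standard elimination problem.

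\begin{lemma}\label{fiber}
Suppose $\sum_i\deg t_i\le b$. Let $\tau\in\F[x]^N$, and suppose all exponents of $x$ in $t$ and $\tau$ have absolute value $\le B$. Given $n\ge1$, in time $\poly(q,B,n)(2b)^{O(N^2)}$ we can compute a list containing the residue modulo $x^n$ of every $a\in\OO^N$ with $t(a)=\tau$ and $J(t)(a)\ne0$.
\end{lemma}
\begin{proof}
Fix $i$ and put $E:=(b+1)^N$. The $(E+1)^{N+1}$ products $(t-\tau)^\alpha y_i^l$ with all exponents $\le E$ have degree $\le E(b+1)$. They lie in a space of dimension at most $(E+1)^NE$, so linear algebra over $\F(x)$ finds a relation
\[\sum_\alpha(t-\tau)^\alpha Q_\alpha(y_i)=0,\]
where the $Q_\alpha\in\F[x][Z]$ have degree $\le E$ in $Z$ and are not all zero. Choose $Q=Q_\alpha\ne0$ with $|\alpha|$ least. Substitute the formal inverse of $t$ at $a$ and take the coefficient of $z^\alpha$. This shows that $Q(a_i)=0$.

Now apply the procedure of \citet{roth}: divide $Q$ by the largest possible power of $x$, and for each root $c\in\F$ of $Q\bmod x$, recurse on $Q(c+xZ)$, down to depth $n$. If $c$ has multiplicity $l$, then the coefficient of $Z^l$ in $Q(c+xZ)$ has valuation $l$ and all later coefficients have larger valuation. So the reduction at that child has degree $\le l$. Each level therefore has at most $E$ nodes, and degrees in $x$ grow by at most $E$ per level. We get at most $E$ candidates for $a_i\bmod x^n$, and we list their at most $E^N$ combinations.
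\end{proof}

\section{Search}\label{sec-search}
Call $g\in P$ \textit{valid} if $g(S)\subseteq\OO$. The $y_i$ and $x^{-H}f_i$ are valid, and if $S$ is empty then everything is valid. Our algorithm accumulates valid polynomials. Each pass either finds a solution or discovers a new valid polynomial.

We need two classical facts about integer-valued polynomials \citep[see][]{cc}.

\begin{lemma}\label{intval}
Let $G$ be a polynomial over $K$ in $n$ variables, of degree $\le e$ with $e\ge1$, such that $G(\OO^n)\subseteq\OO$. Then its coefficients have valuation $\ge-2ne$. If $n=1$, then $v(G'(0))\ge-\lfloor\log_qe\rfloor$.
\end{lemma}
\begin{proof}
Let $l:=\lfloor\log_qe\rfloor$, and let $V\subseteq\F[x]$ consist of the $q^{l+1}>e$ polynomials of degree $\le l$ in $x$. The Lagrange basis on $V$ is $E_c(Z)=\Pi^{-1}\prod_{c'\in V\setminus\{c\}}(Z-c')$, where $\Pi$ is the product of the nonzero elements of $V$. We have $v(\Pi)=\sum_{i=1}^l(q^{l+1-i}-1)\le2e$, so interpolation on $V^n$ proves the first claim. For $c\ne0$ we have $E_c'(0)=-1/c$. Thus $G'(0)=-\sum_{c\ne0}(G(c)-G(0))/c$, and $v(c)\le l$.
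\end{proof}

\subsection{Algorithm}
Set
\[C:=12N^3p,\quad \kappa:=\lceil\log H\rceil+1,\quad k:=\delta C^{4N^2\kappa+1},\quad \ell:=1+\lfloor\log_q(kH)\rfloor,\quad B:=(2N+H)k.\]
If $a\in S$ and $g$ is valid of degree $\le k$, then Lemma \ref{intval} applies to $g(a+x^Hz)$, so the coefficients of $g$ have valuation $\ge-B$. A valid polynomial of degree $\le k$ that violates this bound therefore proves $S=\emptyset$.

We maintain an $\OO$-module $\Lambda$ of valid polynomials with
\[\OO[y]_{\le k}\subseteq\Lambda\subseteq x^{-B}\OO[y]_{\le k},\]
where the subscript bounds the degree. Initially it is generated by $\OO[y]_{\le k}$ and the $x^{-H}f_i$. We write $\Lambda_j$ for its elements of degree $\le j$. To \textit{insert} a valid $g\notin\Lambda$ of degree $\le k$ means the following: if $g$ violates the coefficient bound, report that there is no solution; otherwise replace $\Lambda$ by $\Lambda+\OO g$ and begin a new pass.

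A pass first checks two closure conditions:
\begin{itemize}
\item \textit{products}: $\Lambda_i\Lambda_j\subseteq\Lambda$ whenever $i+j\le k$;
\item \textit{roots}: if $h_e\in P$ and $\sum_{0\le e<p}x^eh_e^p\in\Lambda$, then every $h_e\in\Lambda$.
\end{itemize}
A failure of either gives a valid polynomial to insert, using \eqref{roots} for the second. So assume both hold. Then $1\notin x\Lambda$, since $\Lambda$ cannot contain all powers of $x^{-1}$. Also, since $g^p/x=x^{p-1}(g/x)^p$,
\begin{equation}\label{power}
g\notin x\Lambda\quad\Longrightarrow\quad g^p\notin x\Lambda.
\end{equation}

The pass next looks for coordinates in $\Lambda$ whose Jacobian is nearly as large as possible. To measure progress, define a \textit{weight} to be a triple $(w,j,\Delta)$, with $w\in P$ and integers $j\ge\delta$ and $\Delta\ge0$, such that:
\begin{enumerate}[(W1)]
\item $\deg w\le j$;
\item $x^\Delta wJ(g)$ is valid for every $N$-tuple $g$ of valid polynomials of degree $\le k$;
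\item $wJ(t)\notin x\Lambda$ for some $t\in\Lambda_j^N$.
\end{enumerate}
Here $\Lambda_j^N$ denotes the set of $N$-tuples. The triple $(1,\delta,N(H+\ell))$ is a weight. Indeed, (W3) holds with $t=y$. For (W2), apply Lemma \ref{intval} to $g_j(a+x^Hz)$ along each coordinate axis, which gives $v((\partial g_j/\partial y_i)(a))\ge-H-\ell$ for $a\in S$.

\begin{lemma}\label{halve}
Suppose $\Lambda$ is closed under products and roots, and $(w,j,\Delta)$ is a weight with $C^{4N^2+1}j\le k$. Then we can find either a polynomial to insert, or all of the following:
\begin{enumerate}[(a)]
\item an integer $0\le m\le\Delta/(4N^2)$, a tuple $t\in\Lambda^N$ and a multiple $u\in\Lambda\setminus x\Lambda$ of $J(t)$, such that every $a\in S$ with $v(u(a))=0$ has a patch with $r=2Nm+1$ and $Y_a(\OO^N)\subseteq S$;
\item a weight $(w',C^{4N^2}j,\Delta')$ with $\Delta'\le\Delta/2+N\ell$.
\end{enumerate}
\end{lemma}
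\begin{proof}
For $j\le j'\le C^{4N^2}j$, let $\mu(j')$ be the least integer such that
\[x^{\mu(j')}wJ(g)\in\Lambda\qquad\text{for all }g\in\Lambda_{j'}^N.\]
These polynomials have degree $\le(N+1)j'\le k$, and by multilinearity it suffices to test tuples of generators. So $\mu$ is finite and nondecreasing, and it is nonnegative by (W3). If $\mu(C^{4N^2}j)>\Delta$, then (W2) supplies a polynomial to insert. Otherwise, by pigeonhole, some $j'=C^ij$ with $0\le i<4N^2$ has
\[m:=\mu(Cj')-\mu(j')\le\Delta/(4N^2).\]
Choose a tuple $t$ of generators of $\Lambda_{j'}$ for which $u:=x^{\mu(j')}wJ(t)$ lies in $\Lambda\setminus x\Lambda$.

\textit{Patches.} Put $b:=(N+1)j'$ and $F_s:=\Lambda_{sb}$, noting that $6Npb\le Cj'\le k$. Conditions (a) and (c) of Lemma \ref{stable} follow from closure. For $g\in\Lambda_{Cj'}$ we have
\[x^mu\,\partial_ig=x^{\mu(Cj')}w\,J(t_0,\dots,g,\dots,t_{N-1})\in\Lambda,\]
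and the degree is at most $\deg g+b$. This is condition (b).

Let $a\in S$ with $u(a)\ne0$, and put $\epsilon:=v(u(a))\ge0$. Elements of $L_s$ have valuation $\ge-s\epsilon$ at $a$. So for $g\in L_{3N}$ and nonzero $I\in\II$, Lemma \ref{stable} gives
\[v(\partial^Ig(a))\ge-m|I|-(3N+2|I|)\epsilon\ge-(m+5N\epsilon)|I|.\]
Together with \eqref{cartier} and the stability of $L_{3N}$, this lets us apply Lemma \ref{patch} with $L=L_{3N}$ and $\eta=5N\epsilon$. Since $x^{-H}f_i\in F_1\subseteq L$, the patch maps $\OO^N$ into $S$. The case $\epsilon=0$ proves (a).

\textit{The new weight.} Restrict $Y_a$ to the $i$-th coordinate axis and discard the terms of degree $>H$. The resulting polynomial curve $\widetilde Y$ agrees with this restriction modulo $x^H$, so it maps $\OO$ into $S$. If $g$ is any valid polynomial of degree $\le k$, then $g\circ\widetilde Y$ has degree $\le kH$ and maps $\OO$ into $\OO$. Its derivative at $0$ is $x^r\partial_ig(a)$, where $r=2Nm+5N\epsilon+1$. By Lemma \ref{intval},
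\begin{equation}\label{deriv}
v(\partial_ig(a))\ge-(2Nm+5N\epsilon+\ell).
\end{equation}
Let $c$ be the least power of $p$ with $c\ge5N^2$, and set
\[w':=x^{\mu(j')}wu^{c-1},\qquad \Delta':=2N^2m+N\ell\le\Delta/2+N\ell.\]
We have $\deg w'\le cb\le Cj'\le C^{4N^2}j$, which is (W1). For a tuple $g$ as in (W2), we have $w'J(g)=u^c\det(\partial_ig_l)_{i,l}$. By \eqref{deriv}, its valuation at $a$ is at least $c\epsilon-5N^2\epsilon-\Delta'\ge-\Delta'$. At points of $S$ where $u$ vanishes, so does $w'$. This proves (W2). Finally $w'J(t)=u^c\notin x\Lambda$ by \eqref{power}, which is (W3).
\end{proof}

We apply Lemma \ref{halve} $\kappa$ times in succession, which the choice of $k$ permits. After $i$ applications, $\Delta\le NH/2^i+2N\ell$. So the last application starts with $\Delta\le3N\ell$ and produces $t,u,m$ with $r:=2Nm+1\le3\ell$.

For each $\tau\in\F[x]^N$ whose entries have degree $<r$ in $x$, we test the candidates of Lemma \ref{fiber}, with $n=H$, against the system. Suppose some $a\in S$ has $v(u(a))=0$. Its patch contains a point of $S$ at which $J(t)\ne0$ and $t$ equals the truncation of $t(a)$ modulo $x^r$, so the test finds a solution. Consequently, if the test finds nothing, then $u/x$ is valid. As $u/x\notin\Lambda$, we insert it. Algorithm \ref{alg-search} summarizes the procedure.

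\begin{algorithm}
\caption{Search for a zero of a system over $\F[x]/(x^H)$}\label{alg-search}
\begin{algorithmic}[1]
\Require{$(f_i)_i$ is a system}
\Ensure{returns a common zero, or null if there is none}
\Function{search}{$(f_i)_i$}
\State $\Lambda\gets\OO[y]_{\le k}+\sum_i\OO x^{-H}f_i$
\Loop \Comment{an insertion restarts this loop or returns null}
\State check closure under products and roots; on failure, insert
\State $(w,j,\Delta)\gets(1,\delta,N(H+\ell))$
\For{$0\le i<\kappa$}
\State apply Lemma \ref{halve}: insert, or obtain $t,u,m$ and update $(w,j,\Delta)$
\EndFor
\For{$\tau\in\F[x]^N$ with entries of degree $\le2Nm$ in $x$}
\For{each candidate $a$ from Lemma \ref{fiber}}
\If{$f_i(a)\equiv0\pmod{x^H}$ for all $i$} \Return $a$ \EndIf
\EndFor
\EndFor
\State insert $u/x$
\EndLoop
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}
We store $\Lambda$ as the $\F$-space $\Lambda/\OO[y]_{\le k}$, keeping only negative powers of $x$. Its dimension is at most $B(k+1)^N=k^{O(N)}$, since $N,H\le k$. Every pass that does not terminate increases this dimension, so there are $k^{O(N)}$ passes. We have seen that both kinds of termination give a correct answer.

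Gaussian elimination tests membership in $\Lambda$ and gives $k^{O(N)}$ generators for each $\Lambda_j$. Closure under products is checked on pairs of generators. Closure under roots is checked on an $\F$-basis of $\Lambda\cap K[y_0^p,\dots,y_{N-1}^p]$ modulo polynomials with integral coefficients. This suffices because the maps $\sum_ex^eh_e^p\mapsto h_e$ are $\F$-semilinear and preserve integrality of coefficients.

Lemma \ref{halve} examines $k^{O(N^2)}$ tuples of generators. In one application, the largest absolute exponent of $x$ in $w$ grows from $e$ to at most $c(e+\Delta+NB)$. As $c^\kappa\le k$, these exponents remain $k^{O(1)}$ throughout a pass. The last step tries $q^{Nr}\le(qkH)^{3N}$ values of $\tau$, each at cost $Mq^{O(1)}k^{O(N^2)}$.

The total time is $Mq^{O(N)}k^{O(N^2)}$. Since $k=\delta(2H)^{O(N^2\log(Np))}$, this proves Theorem \ref{search}.

\section{Counting}
\subsection{Motivation and Definitions}
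Algorithm \ref{alg-search} needs good coordinates near only one solution. To count, we must account for all of $S$, so we divide it into pieces with their own coordinates.

Let $\vol$ be the uniform probability measure on $\OO^N$. The number of zeros is $q^{NH}\vol(S)$, so a sufficiently accurate approximation to $\vol(S)$ can be rounded to the exact answer. Our recursion uses this kind of rounding at every level.

Suppose $t\in P^N$ is integral and $J(t)$ is nonzero on a measurable set $X\subseteq\OO^N$. The change of variables formula \citep[Section 7.4]{igusa} and B\'ezout's bound on isolated solutions give
\begin{equation}\label{change}
\int_Xq^{-v(J(t)(a))}\,da=\int_{\OO^N}|X\cap t^{-1}(\tau)|\,d\tau\le\prod_i\deg t_i.
\end{equation}
We make the following definitions.
\begin{itemize}
\item The \textit{size} of $g\in\F[x,x^{-1},y]$ is the maximum of $|e|+|\alpha|$ over its monomials $x^ey^\alpha$.
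\item A \textit{cell} is a set $X=\{a\in\OO^N:g(a)\in\OO\text{ for all }g\in\Gamma\}$, given by a finite $\Gamma\subseteq\F[x,x^{-1},y]$, together with coordinates $t\in\F[x,x^{-1},y]^N$ and an integer \textit{level} $\mu\ge0$. We require that $u:=x^\mu J(t)$ is a nonzero polynomial, and that $t(a)\in\OO^N$ and $v(u(a))=0$ for all $a\in X$.
\item A cell has size $\le b$ if every $g\in\Gamma$ has size $\le b$ and $\mu+\sum_i\size(t_i)\le b$.
\item A cell is \textit{$r$-regular} if $|X\cap t^{-1}(\tau)|$ depends only on $\tau\bmod x^r$, for $\tau\in\OO^N$.
\end{itemize}
Replacing $\Gamma$ by a basis of its $\F$-span, we may always assume $|\Gamma|\le(2b+1)^{N+1}$.

\begin{lemma}\label{regular}
The volume of an $r$-regular cell of level $\mu$ and size $\le b$ is an integer multiple of $q^{-\mu-Nr}$. It can be computed in time $q^{Nr}\poly(q,r)(2b)^{O(N^2)}$.
\end{lemma}
\begin{proof}
By \eqref{change}, $\vol(X)=q^{-\mu-Nr}\sum_\tau|X\cap t^{-1}(\tau)|$, where $\tau$ runs over polynomial representatives modulo $x^r$. To compute one term, put $\Phi:=x^b(t-\tau)\in\OO[y]^N$. On $X$ we have $v(J(\Phi))=\nu:=Nb-\mu$. Apply Lemma \ref{fiber} with $n:=2\nu+b$, and keep the candidates $c\in X$ with $\Phi(c)\equiv0\pmod{x^n}$.

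Membership in $X$ depends only on the residue modulo $x^b$, so the truncation of every zero of $\Phi$ in $X$ is kept. Conversely, for each kept $c$, Hensel's lemma gives a unique zero $a\equiv c\pmod{x^{\nu+1}}$ of $\Phi$, and it satisfies $a\equiv c\pmod{x^{n-\nu}}$. Hence $a\in X$. So $|X\cap t^{-1}(\tau)|$ is the number of distinct residues modulo $x^{\nu+1}$ among the kept candidates.
\end{proof}

\subsection{Counting depth-first search}
Let $\ell(b)$ be the least integer with $q^{\ell(b)}\ge2q(25Npb)^{2N+1}$. The next lemma separates the points at which the current coordinates are good from those at which their Jacobian can be made much larger.

\begin{lemma}\label{split}
Given a cell $X$ of level $\mu$ and size $\le b$, and integers $0\le m\le\sigma\le b$, we can compute in time $q^{O(\ell(b))}$ disjoint cells $G,X_1,\dots,X_n\subseteq X$ of size $\le13Npb$ such that:
\begin{enumerate}[(a)]
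\item $G$ has level $\mu$ and is $(2Nm+1)$-regular;
\item every $X_j$ has level $>\mu+m$, and $n\le q^{\ell(b)}/2$;
\item the rest of $X$ has volume at most $q^{\ell(b)-\mu-\sigma}/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_s$ consist of the polynomials of size $\le2sb$. Size is subadditive under products and is not increased by $\partial/\partial y_i$. Also, each $h_e$ has size at most $\lceil\size(\sum_ex^eh_e^p)/p\rceil$. So Lemma \ref{stable} applies.

Form a sequence $g_1,g_2,\dots$ as follows. Begin with a maximal $\F$-independent subset of $\Gamma\cup\{y_0,\dots,y_{N-1}\}$. While some $\lambda_{I,e}(g_j)$ is outside the $\F$-span of the sequence, append it. The sequence stays in $L_{3N}$, so its length is at most $\dim_\F F_{6N}\le(24Nb+1)^{N+1}$.

Let $L$ be the list of all $(x^m\partial)^Ig_j$ with $I\in\II$, ordered first by $j$ and then by $|I|$. It has at most $(25Npb)^{N+1}$ entries. For each entry $g$, the product $\widehat g:=u^{3Np}g$ is a polynomial of size $\le12Npb$, and it has the same valuation as $g$ at every point of $X$.

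\textit{The regular cell.} Let $G$ be the set of points of $X$ at which every entry is integral, with the same coordinates $t$. It is defined by $\Gamma$ and the $\widehat g$. At each $a\in G$, Lemma \ref{patch} applies to $L$ with $\eta=0$. Indeed, (ii) holds because $(x^m\partial)^I$ maps an entry to an entry or to zero. Condition (i) holds for $g_j$ by \eqref{cartier} and the stopping rule. It follows for the other entries by differentiation, since $\partial_i$ kills $p$-th powers.

The span of $L$ contains $\Gamma$, so the patch at $a$ stays in $X$. All entries remain integral on it, so it stays in $G$. Put $r:=2Nm+1$. For $z'\in\OO^N$, the map $a\mapsto a':=Y_a(z')$ therefore sends $G\cap t^{-1}(\tau)$ into $G\cap t^{-1}(\tau+x^rz')$. Uniqueness of patches gives $Y_{a'}(z)=Y_a(z'+z)$, so the map has inverse $a'\mapsto Y_{a'}(-z')$. This proves (a).

\textit{The other cells.} Let $a\in X\setminus G$, and let $g=(x^m\partial)^Ig_j$ be the first entry that is not integral at $a$. We claim that $I\ne0$. The initial $g_j$ are integral on $X$. An appended $g_j$ has the form $\lambda_{I',e}(g_{j'})$ with $j'<j$, and all entries $(x^m\partial)^\beta g_{j'}$ are integral at $a$. So $g_j(a)$ is integral by \eqref{gI}, \eqref{cartier} and \eqref{roots}. This proves the claim.

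Hence $g=x^m\partial_ih$ for an earlier entry $h$. Fix one such choice of $i$ and $h$ for each nonzero entry $g$ with $I\ne0$. Let $t'$ be $t$ with $t_i$ replaced by $\widehat h$. Then $t'(a)$ is integral. As $u^{3Np}$ is a $p$-th power,
\[J(t')=J(t)\,u^{3Np}\partial_ih=x^{-m}J(t)\,\widehat g.\]
Writing $v(g(a))=m-e$ with $e>m$, we get $v(J(t')(a))=-(\mu+e)$.

For each such $g$, each $m<e\le\sigma$ and each nonzero $c\in\F$, form the cell with coordinates $t'$ and level $\mu+e$ that is defined by $\Gamma$, the hatted entries preceding $g$, and
\[x^{-1}(x^{e-m}\widehat g-c).\]
Its size is at most $(12Np+2)b\le13Npb$. These cells are disjoint from $G$ and from each other, because a point determines its first non-integral entry $g$ and the leading term of $\widehat g$. There are at most $(25Npb)^{N+1}bq$ of them, which proves (b).

The remaining points have $e>\sigma$. By \eqref{change} applied to $t'$, those with a given first entry $g$ have volume at most $(13Npb)^Nq^{-\mu-\sigma}$. Summing over the entries proves (c). The whole construction uses polynomial arithmetic and linear algebra in dimension $(Npb)^{O(N)}$, which gives the time bound.
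\end{proof}

\begin{algorithm}
\caption{Depth-first approximation of the volume of a cell}\label{alg-count}
\begin{algorithmic}[1]
\Require{$X$ is a cell of level $\mu$ and size $\le b$; $b\ge1000N^2(H+\delta)$; $\Delta\in\Z$ with $1\le\Delta\le NH+2$}
\Ensure{returns a rational number within $q^{-\mu-\Delta}$ of $\vol(X)$}
\Function{volume}{$X,b,\Delta$}
\State $\sigma\gets\Delta+\ell(b)$
\If{$\Delta\le32N^2\ell(b)$}
\State split $X$ by Lemma \ref{split} with $m=\sigma$ \Comment{no cells $X_j$ are formed}
\State \Return $\vol(G)$, computed by Lemma \ref{regular}
\EndIf
\State $m\gets\lfloor\Delta/(8N^2)\rfloor$, \ $r\gets2Nm+1$
\State split $X$ into $G,X_1,\dots,X_n$ by Lemma \ref{split}
\State $V\gets$ \Call{volume}{$G,\ 13Npb,\ Nr+2$}
\State round $V$ to the nearest multiple of $q^{-\mu-Nr}$
\For{$1\le j\le n$}
\State $V\gets V+{}$\Call{volume}{$X_j,\ 13Npb,\ \sigma-m$}
\EndFor
\State \Return $V$
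\EndFunction
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg-count} applies this splitting recursively. Its precondition implies $\sigma\le b$, as Lemma \ref{split} requires, because $\ell(b)\le3+3N(1+\log(25Nb))\le b/2$ and $NH+2\le b/2$.

When a call recurses, we have $\Delta>32N^2\ell(b)$, so the last arguments of its children satisfy
\[Nr+2\le\Delta/2,\qquad 0<\sigma-m\le\left(1-\frac1{16N^2}\right)\Delta.\]
The children therefore meet the precondition, and the recursion has depth $O(N^2\log(2H))$.

We prove the postcondition by induction. In both branches, the volume discarded by Lemma \ref{split} is at most $q^{-\mu-\Delta}/2$. In the recursive branch, the estimate for $G$ has error at most $q^{-\mu-Nr}/4$, so by Lemma \ref{regular} rounding makes it exact. The estimate for each $X_j$ has error at most $q^{-\mu-\sigma}$, and these errors sum to at most $q^{-\mu-\Delta}/2$. The total error is at most $q^{-\mu-\Delta}$, as required.

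To count the zeros, regard $S$ as the cell with $\Gamma=\{x^{-H}f_i\}_i$, $t=y$ and $\mu=0$. Call the algorithm with $b=1000N^2(H+\delta)$ and $\Delta=NH+2$, multiply the result by $q^{NH}$, and round to the nearest integer.

All sizes in the recursion are bounded by $b_*=1000N^2(H+\delta)(13Np)^{O(N^2\log(2H))}$, so
\[q^{\ell(b_*)}\le(q\delta H)^{\poly(N)\log p}.\]
Each call has at most $q^{\ell(b_*)}$ children. A leaf applies Lemma \ref{regular} with $r=O(N^3\ell(b_*))$ and so takes time $q^{O(N^4\ell(b_*))}$. After the initial reduction of $\Gamma$ to a basis, the total time is $q^{\ell(b_*)\cdot O(N^4+N^2\log(2H))}$. This proves Theorem \ref{count}.

\section{Conclusion and Next Steps}
For a fixed finite field, order and rank, CPDs over $\F[x]/(x^H)$ can be found in time polynomial in $H$. If the shape is also fixed, they can be counted in quasi-polynomial time. The exponents are large, and we make no claim that either algorithm is practical.

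We do not know whether counting is possible in polynomial time. Both algorithms have $O(\log(2H))$ stages for fixed $N$. The search records all its progress in one module $\Lambda$, while the count branches polynomially at every stage. A way to share information between cells might close this gap.

We also do not know whether the search is fixed-parameter tractable, that is, whether the exponent of $H$ can be made independent of $R$. In our proof this exponent comes from the factor $C^{4N^2}$ by which degrees grow in Lemma \ref{halve}.

\end{document}
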